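\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newcommand\ve{\varepsilon}
\newcommand\E{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\numberwithin{equation}{section}

\begin{document}

\title[A short construction of the shadow price]{A short construction of the log-optimal shadow price in the Black--Scholes model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gerhold, Muhle-Karbe and Schachermayer [\emph{Finance Stoch.}~17, 2013] found an explicit shadow price for logarithmic utility in the Black--Scholes model with proportional transaction costs. We give a short proof of their theorem, for every positive drift and every cost level $\lambda\in(0,1)$. The free boundary is fixed by requiring a segment of a parabola to have hyperbolic area $-\log(1-\lambda)$. It exists and is unique because the segments are nested and their areas fill $(0,\infty)$. Optimality follows because the two portfolio weights, divided by the corresponding holdings, are martingales. The same formulas yield the optimal growth rate and the expansions for small costs.
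\end{abstract}

\maketitle

\section{Introduction}

Consider a market with a \emph{bond} of constant price $1$ and a \emph{stock} with ask price
\[
S_t=\exp\big(\sigma W_t+(\mu-\sigma^2/2)t\big),
\]
where $W$ is a standard Brownian motion and $\mu,\sigma>0$. An investor with logarithmic utility starts with $x>0$ bonds. If trading is free, she keeps the fraction
\[
\theta=\mu/\sigma^2
\]
of her wealth in the stock, as Merton~\cite{merton} showed.

Now let sales earn only the bid price $(1-\lambda)S$, where $\lambda\in(0,1)$. A strategy is a predictable finite variation process $(\psi^0,\psi)$ of bond and stock holdings, starting from $(x,0)$ at time $0-$. Write $\psi=\psi^\uparrow-\psi^\downarrow$ for its decomposition into purchases and sales.

\begin{definition}
A strategy is \emph{admissible} if $d\psi^0=(1-\lambda)S\,d\psi^\downarrow-S\,d\psi^\uparrow$ and its liquidation value $V(\psi^0,\psi)=\psi^0+(1-\lambda)S\psi^+-S\psi^-$ is nonnegative. It is \emph{growth-optimal} if, in addition, $\frac1T\E[\log V_T(\psi^0,\psi)]$ converges as $T\to\infty$ and no admissible strategy has a larger upper limit.
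\end{definition}

The growth-optimal strategy was studied by Taksar, Klass and Assaf~\cite{tka} with the methods of stochastic control. A dual approach, used by Kallsen and Muhle-Karbe~\cite{kmk} for the consumption problem, replaces the bid and ask prices by one frictionless price $\tilde S$. In that market a \emph{wealth process} is a nonnegative process $Y=x+\int_0^\cdot\psi\,d\tilde S$, with $\psi$ predictable and $\tilde S$-integrable. A self-financing portfolio is \emph{$\log$-optimal} if its wealth maximizes $\E[\log Y_T]$ for every $T>0$.

\begin{definition}\label{def:shadow}
A continuous semimartingale $\tilde S$ with $\tilde S_0=S_0$ and $(1-\lambda)S\le\tilde S\le S$ is a \emph{shadow price} if it has a $\log$-optimal portfolio of finite variation which buys stock only on $\{\tilde S=S\}$ and sells stock only on $\{\tilde S=(1-\lambda)S\}$.
\end{definition}

Gerhold, Muhle-Karbe and Schachermayer~\cite[Theorem~5.1 and Corollary~5.2]{gms} gave a shadow price and its $\log$-optimal portfolio in closed form, up to the root of a scalar equation.\footnote{Statements and equations in papers listed with an arXiv number are numbered as in the preprints.} They rule out a local time term by an upcrossing estimate, solve a nonlinear second-order equation, and apply Merton's rule for It\^o processes. To locate the root they examine a third derivative in four parameter regimes, partly with computer algebra.

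Several of these steps have since been shortened. The same authors replace the upcrossing estimate by It\^o's formula in~\cite[Proposition~4.4]{gms2}. The most economical treatment known to us is that of Gerhold, Guasoni, Muhle-Karbe and Schachermayer~\cite{ggms}, as streamlined by Guasoni and Muhle-Karbe~\cite{guide}. It covers power utility and reduces the free boundary problem to a first-order equation. However, it finds the boundary by the implicit function theorem, and hence only for small costs. Its verification passes through the dynamics of the shadow price and the frictionless long-run theory. Further accounts are Schachermayer's book~\cite[Chapter~3]{book} and the papers of Dost\'al~\cite{dostal} and of Dost\'al and Kl\r{u}jov\'a~\cite{dk}; we have not made a line-by-line comparison with these three.

\medskip

We prove the theorem of~\cite{gms} for all $\theta>0$ and $\lambda\in(0,1)$. Two observations make the proof short.

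The first concerns the verification. Let $P$ be the candidate weight of the stock, and let $\varphi^0,\varphi$ be the candidate holdings. One application of It\^o's formula and the product rule show that $(1-P)/\varphi^0$ and $P/\varphi$ are martingales. Their ratio is the shadow price, and the first of them is the reciprocal of the wealth. This gives optimality and the absence of local time together. The optimality proof uses no value function, no formula for the drift of $\tilde S$, and no theorem on frictionless portfolio choice.

The second concerns the free boundary. Its equation says that a segment of the parabola $y=v(1-v)$ has area $-\log(1-\lambda)$ for the hyperbolic measure $y^{-2}\,dv\,dy$. The relevant segments are nested, and the area becomes infinite when they reach the axis $y=0$. This settles existence and uniqueness for all $\lambda$, in the four regimes of~\cite{gms} at once.

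Many ingredients are borrowed. The symmetry of the trading boundaries around $\theta$ is credited to Guasoni in~\cite{gms}; compare also Dumas and Luciano~\cite{dl} and Baviera~\cite{baviera}. The first-order equation for the weight, its boundary conditions, and the expression of the shadow price through the weight are in~\cite{ggms} and~\cite[(3.21), Lemma~3.3, (4.2)]{guide}. For consumption problems, Choi, S\^irbu and \v{Z}itkovi\'c~\cite{csz} and Hobson, Tse and Zhu~\cite{htz} select the boundary by an integral condition. Our area formula is an explicit counterpart of the monotone integral in~\cite[(2.17)--(2.18)]{htz}, and to our knowledge a related equation for the width of the no-trade interval occurs in~\cite{dostal,dk}. Herdegen, Hobson and Tse~\cite{hht} advocate the shadow weight as the basic variable and suggest using it for the growth rate problem. Pairs of martingales as dual variables go back at least to Cvitani\'c and Karatzas~\cite{ck}, and ours can be read as the marginal utilities of Loewenstein~\cite{loew}. The cancellation of the singular terms is of the kind found by Az\'ema and Yor~\cite{ay}. The final comparison of wealths is the num\'eraire portfolio argument, see Long~\cite{long}. None of these results is assumed below.

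Section~\ref{sec:mart} constructs the two martingales. Section~\ref{sec:heur} gives motivation and is not used in any proof. Section~\ref{sec:exist} finds the boundary, and Section~\ref{sec:main} proves the theorem and computes the growth rate. Section~\ref{sec:asymp} treats small costs. The appendix checks that our constants and functions are exactly those of~\cite{gms}.

\section{Two martingales via reflection}\label{sec:mart}

Fix a positive number $\bar s\neq1$, and let $I$ be the closed interval with endpoints $1$ and $\bar s$. We recall from~\cite{gms} the process $m$ which keeps
\[
X=S/m
\]
in $I$. Suppose that $\bar s>1$. Starting from $\varrho_0=0$, put
\[
m_t=\min_{\varrho_{k-1}\le u\le t}S_u\quad\text{on }[\varrho_{k-1},\sigma_k],\qquad
m_t=\frac1{\bar s}\max_{\sigma_k\le u\le t}S_u\quad\text{on }[\sigma_k,\varrho_k],
\]
for $k\ge1$. Here $\sigma_k$ is the first time after $\varrho_{k-1}$ at which $X=\bar s$, and $\varrho_k$ is the first time after $\sigma_k$ at which $X=1$. If $\bar s<1$, interchange $\min$ and $\max$.

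On each completed interval the continuous process $\log S$ oscillates by at least $|\log\bar s|$, so these stopping times have no finite accumulation point. Thus $m$ is a positive, continuous, adapted process of finite variation with $m_0=1$, and $X$ stays in $I$. A running extremum changes only when it is attained. Hence
\begin{equation}\label{eq:support}
dm\text{ is carried by }\{X=1\}\text{ on }[\varrho_{k-1},\sigma_k],\text{ and by }\{X=\bar s\}\text{ on }[\sigma_k,\varrho_k].
\end{equation}

Throughout the paper we write
\[
q(v)=v(1-v),\qquad h(s)=\int_1^s u^{-2\theta}\,du.
\]
For a constant $a$, consider the function
\begin{equation}\label{eq:p}
p(s)=a+q(a)h(s).
\end{equation}
With $P=p(X)$, define the holdings
\begin{equation}\label{eq:phi}
\begin{split}
\varphi^0_t&=(1-a)x\exp\Big(\int_0^tP\,d\log m\Big),\\
\varphi_t&=ax\exp\Big(-\int_0^t(1-P)\,d\log m\Big).
\end{split}
\end{equation}

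\begin{proposition}\label{prop:mart}
Suppose that $p$ omits the values $0$ and $1$ on $I$, and that
\begin{equation}\label{eq:paste}
sp'(s)=q(p(s))\qquad\text{for }s\in\{1,\bar s\}.
\end{equation}
Then
\[
Z^0=\frac{1-P}{\varphi^0}\qquad\text{and}\qquad Z^1=\frac{P}{\varphi}
\]
are positive martingales starting at $1/x$. In terms of the bounded process $\tilde\sigma=\sigma Xp'(X)/q(P)$, they satisfy
\begin{equation}\label{eq:Z}
dZ^0/Z^0=-P\tilde\sigma\,dW,\qquad dZ^1/Z^1=(1-P)\tilde\sigma\,dW.
\end{equation}
\end{proposition}

\begin{proof}
Both processes are continuous, start at $1/x$ and never vanish. We have $dX/X=\mu\,dt+\sigma\,dW-d\log m$ and $\mu sp'(s)+\frac12\sigma^2s^2p''(s)=0$. By It\^o's formula, followed by \eqref{eq:support} and \eqref{eq:paste},
\[
dP=Xp'(X)(\sigma\,dW-d\log m)=q(P)(\tilde\sigma\,dW-d\log m).
\]
Since the holdings are continuous and of finite variation, the product rule gives
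\[
\varphi\,dZ^1=-\varphi^0\,dZ^0=dP+q(P)\,d\log m=q(P)\tilde\sigma\,dW.
\]
This is \eqref{eq:Z}. Stochastic exponentials of Brownian integrals with bounded integrands are martingales.
\end{proof}

\section{Heuristic derivation of the weight function}\label{sec:heur}

If $\tilde V$ is the $\log$-optimal wealth for a price $\tilde S$, one expects $1/\tilde V$ and $\tilde S/\tilde V$ to be martingales. In terms of the weight $P=\varphi\tilde S/\tilde V$, these are the processes $Z^0$ and $Z^1$. Between trades the holdings are constant, so $P$ itself should have no drift. As a function of the stock price it should therefore be affine in the scale function $h$. This explains \eqref{eq:p}.

For such a function, the point $(p(s),sp'(s))$ moves along a straight line of slope $1-2\theta$. Condition \eqref{eq:paste} asks this line to meet the graph of $q$ at $a=p(1)$ and at $b=p(\bar s)$. The chord through these two points has slope $1-a-b$, which forces $a+b=2\theta$. We are left with a family of parallel chords, and the cost level $\lambda$ has to select one of them.

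\section{Existence of the free boundary}\label{sec:exist}

Let $0<\theta\ne1$, and put $\ve_*=\min\{\theta,|1-\theta|\}$. For $0\le\ve\le\ve_*$ set
\[
a=\theta-\ve,\qquad b=\theta+\ve,\qquad \ell(v)=(1-2\theta)v+\theta^2-\ve^2 .
\]
Then $q(v)-\ell(v)=\ve^2-(v-\theta)^2$, so $\ell$ is the chord of $q$ over $[a,b]$. If $\ve<\ve_*$, then $q$ has the sign of $1-\theta$ throughout $[a,b]$, and hence so does its chord $\ell$. We may therefore define
\[
A(\ve)=\int_a^b\Big(\frac1{\ell(v)}-\frac1{q(v)}\Big)dv,\qquad 0\le\ve<\ve_*.
\]

\begin{lemma}\label{lem:area}
For $0<\theta\neq1$, the function $A$ is an increasing bijection from $[0,\ve_*)$ onto $[0,\infty)$.
\end{lemma}

\begin{proof}
Clearly $A$ is continuous and $A(0)=0$. Moreover,
\[
A(\ve)=\iint_{D_\ve}\frac{dv\,dy}{y^2},\qquad D_\ve=\{(v,y):\ell(v)<y<q(v)\}.
\]
The segments $D_\ve$ grow strictly with $\ve$, so $A$ is strictly increasing. By monotone convergence, its limit at $\ve_*$ is the integral over $D_{\ve_*}$. This open convex set has $(0,0)$ or $(1,0)$ on its boundary, so it contains an open circular sector with that apex. In polar coordinates around the apex, $y^{-2}\ge r^{-2}$. The integral is therefore infinite, because $\int_0 dr/r$ diverges.
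\end{proof}

For $0<\ve<\ve_*$, let $p$ be given by \eqref{eq:p} and put
\begin{equation}\label{eq:cand}
c=\frac{1-a}{a},\qquad \bar s=\exp\int_a^b\frac{dv}{\ell(v)},\qquad
g=\frac{cp}{1-p}=\frac{c+1+ch}{c+1-h}.
\end{equation}
Both $c$ and $\bar s-1$ have the sign of $1-\theta$.

\begin{lemma}\label{lem:g}
Let $0<\theta\ne1$ and $0<\ve<\ve_*$. As $s$ moves from $1$ to $\bar s$, the value $p(s)$ increases from $a$ to $b$, and $g(s)/s$ decreases from $1$ to $e^{-A(\ve)}$. The assumptions of Proposition~\ref{prop:mart} hold.
\end{lemma}

\begin{proof}
From $sh'(s)=1+(1-2\theta)h(s)$ we obtain
\begin{equation}\label{eq:ode}
sp'(s)=q(a)+(1-2\theta)(p(s)-a)=\ell(p(s)).
\end{equation}
Since $\ell$ has no zero on $[a,b]$, separation of variables shows that $p$ takes the value $v\in[a,b]$ at $s=\exp\int_a^v du/\ell(u)$. This proves the claim about $p$. At the same point, $g(s)=cv/(1-v)=\exp\int_a^v du/q(u)$, so
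\[
\log\frac{g(s)}{s}=-\int_a^v\Big(\frac1{\ell(u)}-\frac1{q(u)}\Big)du .
\]
The integrand equals $(q-\ell)/(q\ell)$, which is positive on $(a,b)$. This proves the claim about $g$. Finally, $[a,b]$ contains neither $0$ nor $1$, and \eqref{eq:paste} follows from \eqref{eq:ode} because $\ell=q$ at $a$ and $b$.
\end{proof}

\section{The shadow price and its optimal portfolio}\label{sec:main}

By Lemma~\ref{lem:area}, for $0<\theta\ne1$ and $\lambda\in(0,1)$ there is exactly one $\ve\in(0,\ve_*)$ with
\begin{equation}\label{eq:gap}
A(\ve)=-\log(1-\lambda).
\end{equation}
Take $c,\bar s,g$ from \eqref{eq:cand} for this $\ve$, and take $m,\varrho_k,\sigma_k$ from Section~\ref{sec:mart}.

\begin{theorem}[Gerhold, Muhle-Karbe and Schachermayer]\label{thm:main}
Let $\lambda\in(0,1)$ and $0<\theta\neq1$. Then $\tilde S=m\,g(S/m)$ is an It\^o process and a shadow price. Its $\log$-optimal portfolio moves at time $0$ from $(x,0)$ to $(\frac{cx}{c+1},\frac{x}{c+1})$. Afterwards it is given by
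\begin{align*}
\varphi^0_t&=\varphi^0_{\varrho_{k-1}}\Big(\frac{m_t}{m_{\varrho_{k-1}}}\Big)^{a},&
\varphi_t&=\varphi_{\varrho_{k-1}}\Big(\frac{m_t}{m_{\varrho_{k-1}}}\Big)^{a-1}&&\text{on }[\varrho_{k-1},\sigma_k],\\
\varphi^0_t&=\varphi^0_{\sigma_k}\Big(\frac{m_t}{m_{\sigma_k}}\Big)^{b},&
\varphi_t&=\varphi_{\sigma_k}\Big(\frac{m_t}{m_{\sigma_k}}\Big)^{b-1}&&\text{on }[\sigma_k,\varrho_k],
\end{align*}
where
\[
a=\theta-\ve=\frac1{c+1},\qquad b=\theta+\ve=\frac{(1-\lambda)\bar s}{c+(1-\lambda)\bar s}.
\]
The fraction of wealth held in stock, valued at $\tilde S$, is $1/(1+c/g(S/m))$.

For $\theta=1$, the process $\tilde S=S$ is a shadow price, with $\log$-optimal portfolio $(0,x)$.
\end{theorem}

\begin{proof}
Let $\theta\neq1$. By \eqref{eq:support}, the stated holdings are those of \eqref{eq:phi}. The expressions for $a$ and $b$ follow from $p=g/(c+g)$ and Lemma~\ref{lem:g}. Since $\varphi^0=cm\varphi$, the martingales of Proposition~\ref{prop:mart} satisfy
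\begin{equation}\label{eq:key}
\tilde S=\frac{cmP}{1-P}=\frac{Z^1}{Z^0},\qquad
\tilde V:=\varphi^0+\varphi\tilde S=\frac{(1-P)+P}{Z^0}=\frac1{Z^0}.
\end{equation}
Thus $\tilde S$ is an It\^o process by \eqref{eq:Z}, and the fraction held in stock is $\varphi Z^1=P=1/(1+c/g(X))$. The portfolio is self-financing, because $\tilde V_0=x$ and
\[
d\varphi^0+\tilde S\,d\varphi=\big(P\varphi^0-(1-P)\varphi\tilde S\big)\,d\log m=0.
\]

\emph{Optimality.} Let $Y=x+\int_0^\cdot\psi\,d\tilde S\ge0$ be any wealth process. Integration by parts, applied to $Z^0Y$ and to $Z^0\tilde S=Z^1$, gives
\[
d(Z^0Y)=Y\,dZ^0+\psi\,(dZ^1-\tilde S\,dZ^0).
\]
So $Y/\tilde V=Z^0Y$ is a nonnegative continuous local martingale starting at $1$, and hence a supermartingale. By \eqref{eq:Z}, $\log\tilde V_T$ is integrable. The inequality $\log z\le z-1$ now yields
\[
\E[\log Y_T]-\E[\log\tilde V_T]\le\E[Y_T/\tilde V_T]-1\le0 .
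\]
The two expected utilities are equal only if $Y_T=\tilde V_T$ almost surely.

\emph{Trading prices.} By Lemma~\ref{lem:g} and \eqref{eq:gap}, the ratio $\tilde S/S=g(X)/X$ lies in $[1-\lambda,1]$. It equals $1$ on $\{X=1\}$, in particular at the initial purchase, and it equals $1-\lambda$ on $\{X=\bar s\}$. Now $d\log\varphi=-(1-P)\,d\log m$. On $[\varrho_{k-1},\sigma_k]$, either $\theta<1$, $P<1$ and $m$ is a running minimum, or $\theta>1$, $P>1$ and $m$ is a running maximum. In both cases $\varphi$ is nondecreasing there. Likewise it is nonincreasing on $[\sigma_k,\varrho_k]$. By \eqref{eq:support}, purchases occur only on $\{X=1\}$ and sales only on $\{X=\bar s\}$. Hence $\tilde S$ is a shadow price.

If $\theta=1$, then $Z^0=1/(xS)$ and $Z^1=1/x$ are martingales. The optimality argument applies to $\tilde S=S$ and $\tilde V=xS$, and the only trade is a purchase at time $0$.
\end{proof}

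\subsection{The long-run growth rate}

We return to the market with transaction costs. For $\theta>1$, growth optimality is stated in \cite[Lemma~5.3]{gms} for small $\lambda$; the argument below does not need this restriction. For the form of the rate, compare \cite{baviera} and \cite[(2.3)]{ggms}.

\begin{corollary}\label{cor:growth}
For all $\theta>0$ and $\lambda\in(0,1)$, the portfolio of Theorem~\ref{thm:main} is admissible and growth-optimal under transaction costs. Its growth rate is
\[
\delta=\tfrac12\sigma^2(\theta^2-\ve^2),
\]
where $\ve=0$ if $\theta=1$.
\end{corollary}

\begin{proof}
Every admissible $(\psi^0,\psi)$ satisfies $d\psi^0+\tilde S\,d\psi\le0$. Integration by parts gives
\[
0\le V(\psi^0,\psi)\le\psi^0+\psi\tilde S\le x+\int_0^\cdot\psi\,d\tilde S,
\]
so $\E[\log V_T(\psi^0,\psi)]\le\E[\log\tilde V_T]$. Our portfolio buys at the ask price and sells at the bid price, so it is self-financing under transaction costs. It remains to show that $V(\varphi^0,\varphi)/\tilde V$ is bounded below by a positive constant, and that $\frac1T\E[\log\tilde V_T]\to\delta$. Both are clear if $\theta=1$.

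For $\theta\neq1$ we have
\[
\frac{V(\varphi^0,\varphi)}{\tilde V}=\frac{c+(1-\lambda)X}{c+g(X)},
\]
where $c+g=c/(1-p)>0$ on $I$. If $\theta<1$, the numerator is positive since $c>0$. If $\theta>1$, it is at least $c+(1-\lambda)\bar s=c+g(\bar s)>0$. Compactness of $I$ gives the lower bound.

Next let $F(s)=\int_1^sp(u)\,du/u$. By \eqref{eq:ode}, $s^2F''(s)=\theta^2-\ve^2-2\theta p(s)$. It\^o's formula therefore gives
\[
dF(X)=\delta\,dt+\sigma P\,dW-P\,d\log m .
\]
Together with $\tilde V=\varphi^0/(1-P)$ and \eqref{eq:phi}, this shows that
\[
\log\tilde V_T=\delta T+\sigma\int_0^TP\,dW-F(X_T)+\log\frac{(1-a)x}{1-P_T}.
\]
The stochastic integral has mean zero, and the last two terms are bounded uniformly in $T$.
\end{proof}

\section{Expansions for small costs}\label{sec:asymp}

The segment $D_\ve$ has Euclidean area $\frac43\ve^3$ and shrinks to the point $(\theta,q(\theta))$ as $\ve\downarrow0$. This accounts for the exponent $1/3$ in the expansions of \cite[Section~6]{gms}.

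\begin{proposition}
Fix $0<\theta\ne1$, and put $Q=\theta(1-\theta)$ and $\eta=(\frac34Q^2\lambda)^{1/3}$. For sufficiently small $\lambda$, the quantities $\ve$, $c$, $\bar s$ and $\delta$ are convergent power series in $\lambda^{1/3}$, and
\[
\ve=\eta-\tfrac3{20}(1-2Q)\lambda+O(\lambda^{4/3}),\qquad
\delta=\frac{\mu^2}{2\sigma^2}-\frac{\sigma^2}{2}\eta^2+O(\lambda^{4/3}).
\]
In terms of the ask price, the boundaries of the no-trade region are
\[
\frac1{1+c}=\theta-\ve,\qquad \frac1{1+c/\bar s}=\theta+\ve+Q\lambda+O(\lambda^{4/3}).
\]
\end{proposition}

\begin{proof}
Put $\beta=1-2\theta$, so that $\beta^2=1-4Q$. The substitution $v=\theta+\ve u$ gives
\begin{align*}
A(\ve)&=\ve^3\int_{-1}^1\frac{(1-u^2)\,du}{(Q+\beta\ve u-\ve^2u^2)(Q+\beta\ve u-\ve^2)}\\
&=\frac{4\ve^3}{3Q^2}\Big(1+\frac{3(1-2Q)}{5Q^2}\ve^2+O(\ve^4)\Big),
\end{align*}
where the integral is even and analytic in $\ve$ near $0$. Hence
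\[
\big(\tfrac34Q^2A(\ve)\big)^{1/3}=\ve+\frac{1-2Q}{5Q^2}\ve^3+O(\ve^5)
\]
is analytic near $0$ and has an analytic inverse. By \eqref{eq:gap}, its value is $\eta\,(-\log(1-\lambda)/\lambda)^{1/3}=\eta+O(\lambda^{4/3})$, which is analytic in $\lambda^{1/3}$. Inverting gives the claims about $\ve$. Those about $c$, $\bar s$ and $\delta$ follow, as these are analytic functions of $\ve$ near $0$.

Finally, the weight of the stock at the ask price is $1/(1+c/X)$. The relation $g(\bar s)=(1-\lambda)\bar s$ gives $1/(1+c/\bar s)=b/(1-\lambda(1-b))$, and the last expansion follows.
\end{proof}

\section*{Appendix. Identification with the original formulas}

Let $0<\theta\neq1$. The map $\ve\mapsto c=1/(\theta-\ve)-1$ is a bijection from $(0,\ve_*)$ onto the interval $J=(\frac{1-\theta}{\theta},c_*)$, where
\[
c_*=\infty\ \text{ if }\theta\le\tfrac12,\qquad
c_*=\frac{1-\theta}{\theta-1/2}\ \text{ if }\tfrac12<\theta<1,\qquad
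c_*=0\ \text{ if }\theta>1.
\]
For any such $\ve$, the relations $a+b=2\theta$ and $1+c=1/a$ give
\[
2\theta-1+2c\theta=\frac ba,\qquad 2-2\theta-c(2\theta-1)=\frac{1-b}{a}.
\]
Evaluating the integral in \eqref{eq:cand}, we find
\[
\bar s^{\,2\theta-1}=\frac{q(a)}{q(b)}=\frac{c}{(2\theta-1+2c\theta)(2-2\theta-c(2\theta-1))}.
\]
For $\theta=\frac12$ this reads $1=1$; in that case $\ell\equiv ab$ and $c=b/a$, so $\log\bar s=c-1/c$. These are the formulas for $\bar s$ in \cite[Lemma~4.2]{gms}.

In all cases $e^{-A(\ve)}=g(\bar s)/\bar s=(b/a)^2\bar s^{\,2\theta-2}$. The function $f$ of \cite[Lemma~4.1]{gms} is therefore
\[
f(c)=\bar s^{\,2-2\theta}-\frac{(2\theta-1+2c\theta)^2}{1-\lambda}
=\bar s^{\,2-2\theta}\Big(1-\frac{e^{-A(\ve)}}{1-\lambda}\Big).
\]
By Lemma~\ref{lem:area}, it has exactly one zero in $J$, namely the constant $c$ of Theorem~\ref{thm:main}.

If $\theta=\frac12$, then $h=\log$, and \eqref{eq:cand} is the formula for $g$ in \cite[Lemma~4.3]{gms}. Otherwise $h(s)=(1-s^{1-2\theta})/(2\theta-1)$, and \eqref{eq:cand} becomes
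\[
g(s)=\frac{-cs+(2\theta-1+2c\theta)s^{2\theta}}{s-(2-2\theta-c(2\theta-1))s^{2\theta}},
\]
again as stated there. So the process and the portfolio in Theorem~\ref{thm:main} are those of~\cite{gms}.

\end{document}
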